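# Computability of Approximate Training: From Sharp Width Limits to Feasibility through Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Fojtik, Fono and Kutyniok state that data generated by a neural network can be fitted, within any tolerance, by a network of the same architecture whose parameters are a computable function of the data. Their search procedure, however, may return different networks for different representations of the same data. We determine what it costs to obtain a function. For ReLU teachers with one hidden layer of width $m\ge2$ and at least four inputs, no Banach–Mazur computable learner exists for students of width below $2m$, so the statement fails as formulated. This bound is exact: doubling all hidden widths yields a Borel–Turing computable learner for every depth and every computable activation. If the learner must also accept non-computable real data, no fixed width suffices. A teacher with three neurons then forces every continuous learner to use at least $(n-2)/3$ neurons on $n$ samples. Finally, a second hidden layer removes this obstruction, with a student whose size depends on neither $n$ nor the tolerance.

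## 1 Introduction

Performance guarantees for deep learning presuppose that training can be carried out by an algorithm. For real-valued data this is not automatic, and exact training is known to be non-computable in several settings [2, 3]. Since applications tolerate small errors, one may hope that the difficulty disappears once exactness is given up.

Boche, Fojtik, Fono and Kutyniok [1, Theorem 4.5] formulate such a result. If a *teacher* network generates the data, a computable function should return a *student* network of the same architecture with training error below $\varepsilon$. We ask how large the student really has to be. The answer depends strongly on the notion of computability.

### 1.1 Algorithmic Computability

**Algorithms and functions.** A Turing machine receives a real number as a sequence of rational approximations. The proof in [1] enumerates rational networks and stops when one of them passes an approximate test. Which network passes first depends on the approximations supplied. The procedure is therefore multi-valued [4], whereas the theorem, like the definition of an algorithm in [1], concerns a function of the data.

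**Computable and arbitrary data.** Three notions of a computable function appear in [1]. Banach–Mazur and Borel–Turing computability concern computable inputs only. Oracle computability concerns all real inputs and implies continuity.

### 1.2 Our Contributions

- Theorem 3.1 shows that a Banach–Mazur computable learner for shallow ReLU networks needs twice the width of the teacher. This is a counterexample to [1, Theorems 4.5 and 4.6], even for learners defined only on realizable data.
- Theorem 4.1 repairs [1, Theorem 4.5] on realizable data by doubling the widths. The factor two is therefore optimal.
- Theorem 3.3 shows that a continuous learner with a shallow student needs a number of neurons proportional to the sample size, even for teachers with three neurons.
- Theorem 4.4 constructs an oracle computable learner with two hidden layers of bounded size, for ReLU teachers of any depth.

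For shallow ReLU teachers of width $m\ge3$, input dimension $d\ge4$ and $n\ge56m^3$ samples, the results are as follows.

| Learner | Hidden layers of student | Student width |
|---|---|---|
| Multi-valued algorithm | 1 | $m$ suffices [1] |
| Banach–Mazur or Borel–Turing function | 1 | exactly $2m$ |
| Oracle computable, on distinct inputs | 1 | between $(n-2)/3$ and $n$ |
| Oracle computable | 2 | bounded in terms of $d,m$ |

### 1.3 Previous Work

The closest non-computability result is due to Lee, Boche and Kutyniok [2]. For one small architecture, they show that no Banach–Mazur computable function approximates a selection of exact loss minimizers in weight space. Like them, we follow a path of datasets. Our learner, however, may return any network with small error and may be overparameterized. Limits on training for inverse problems are proved in [3].

Best approximation by neural networks is typically discontinuous [5, 6], and continuous parameter selection restricts approximation rates [7, 8]. These results use targets outside the model class or a high-dimensional family of targets. Our labels are exactly realizable by a teacher of constant size.

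Kuditipudi et al. [9] connect two solutions by a low-loss path when each uses at most half of the neurons, and we use paths of this kind. They also exhibit disconnected minimizers at every student width. Our lower bound needs something different, namely two disconnected solutions that both have the teacher's width.

We also borrow the failure of Brouwer's theorem on computable points [10, 11, 12], Ostrand's coverings [13], Browder's selection argument [14], and the slicing idea behind weak $\varepsilon$-nets [15]. To our knowledge, the width thresholds and the depth separation below are new.

### 1.4 Outline

Section 2 fixes the definitions. Section 3 contains the lower bounds, and Section 4 contains the constructions that match or circumvent them. The proofs are collected in Appendix A.

## 2 Notation and Definitions

### 2.1 Computability of Real Functions

A *representation* of $x\in\mathbb R^k$ is a rational sequence with $\|x-q_j\|\le2^{-j}$. A point is *computable* if it has a computable representation, and $\mathbb R_c$ denotes the computable reals. A sequence of points is computable if its members have uniformly computable representations.

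**Definition 2.1.** A function $F:D\to\mathbb R^l$, where $D\subset\mathbb R^k$, is

1. *oracle computable* if a Turing machine transforms every representation of every $x\in D$ into a representation of $F(x)$;
2. *Borel–Turing computable* if a machine does so for all computable representations;
3. *Banach–Mazur computable* if it maps computable sequences in $D$ to computable sequences.

Each property implies the next. Oracle computable functions are continuous on $D$ [4].

### 2.2 Neural Networks

An architecture $S=(d,N_1,\dots,N_{L-1},1)$ lists the layer widths of a fully connected network. We identify the set $\mathcal{NN}(S)$ of these networks with its parameter space and write $R(\Phi):\mathbb R^d\to\mathbb R$ for the realization of $\Phi$. Unless stated otherwise, the activation is $\sigma(t)=\max\{0,t\}$. A *shallow* network, of architecture $(d,M,1)$, thus realizes
$$h(x)=b+\sum_{r=1}^M a_r\,\sigma(w_r(x)),\qquad w_r\text{ affine}.\tag{1}$$

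Let $\mathcal D^n(S)$ be the set of datasets $\mathcal X=(x_i,y_i)_{i=1}^n$ with $y_i=R(\Phi)(x_i)$ for some $\Phi\in\mathcal{NN}(S)$. Let $\mathcal D_c^n(S)$ be the subset obtained from computable parameters and computable inputs.

**Definition 2.2.** A network $\Phi$ *$\varepsilon$-fits* $\mathcal X$ if $|R(\Phi)(x_i)-y_i|<\varepsilon$ for all $i$. An *$\varepsilon$-learner* on a set $\mathcal D$ of datasets, with student $S'$, is a function $\Gamma:\mathcal D\to\mathcal{NN}(S')$ such that $\Gamma(\mathcal X)$ $\varepsilon$-fits $\mathcal X$ for every $\mathcal X\in\mathcal D$.

*Remark 2.3.* On $\mathcal D^n(S)$ and $\mathcal D_c^n(S)$, the existence of a learner does not depend on $\varepsilon$. Indeed, one can multiply the labels by a large integer and divide the student's output layer by the same integer.

In this terminology, [1, Theorem 4.5] asserts in particular that there is a Borel–Turing computable $\varepsilon$-learner on $\mathcal D_c^n(S)$ with student $S$.

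## 3 Computability Limitations

### 3.1 Failure below Twice the Teacher's Width

We begin with the weakest of the three notions.

**Theorem 3.1.** *Let $d\ge4$, $m\ge2$, $n\ge56m^3$ and $\varepsilon>0$. If $M<2m$, there is no Banach–Mazur computable $\varepsilon$-learner on $\mathcal D_c^n(d,m,1)$ with student $(d,M,1)$.*

The proof uses two teachers that agree on a common dataset. The students fitting this dataset fall into two classes that an algorithm can tell apart. Additional samples force first one class and then the other as they move along a path.

*Remark 3.2.* No bound on the student's weights is assumed. The two teachers can be rescaled to have all parameters in $[-1,1]$, at the cost of decreasing $\varepsilon$. Hence the version for bounded teachers, [1, Theorem 4.6], fails as well.

The proof also shows that no path of $\varepsilon$-fitting networks of width $2m-1$ joins the two teachers. Thus the requirement in [9] that each solution use at most half of the neurons is sharp.

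### 3.2 Failure at Every Fixed Width

A learner that accepts arbitrary real data meets a much stronger obstruction. Let $\mathcal D^n_{\ne}(S)\subset\mathcal D^n(S)$ consist of the datasets with pairwise distinct inputs.

**Theorem 3.3.** *Let $d\ge2$, $m\ge3$ and $\varepsilon>0$. Every continuous $\varepsilon$-learner on $\mathcal D^n_{\ne}(d,m,1)$ with student $(d,M,1)$ satisfies*
$$M\ge\frac{n-2}{3}.$$
*If it is only required to work for inputs in the unit ball and labels in $\{0,1\}$, then still*
$$M\ge\tfrac13\min\{n-2,\ \varepsilon^{-1}-4\}.$$

The hard datasets have label $1$ at the origin and label $0$ at all other inputs. A thin ridge through the origin fits any one of them. However, a shallow network of limited width cannot be small on a whole wide annulus around the origin. Brouwer's theorem then produces a dataset with a sample exactly where the learner's own output is wrong.

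## 4 Strategies for Failure Circumvention

### 4.1 Width Strategies

On computable data, the bound of Theorem 3.1 is attained in full generality.

**Theorem 4.1.** *Let the activation be any function whose restriction to $\mathbb R_c$ is Borel–Turing computable, and let $S=(d,N_1,\dots,N_{L-1},1)$. For all $n$ and $\varepsilon>0$, there is a Borel–Turing computable $\varepsilon$-learner on $\mathcal D_c^n(S)$ with student $(d,2N_1,\dots,2N_{L-1},1)$.*

Averaging over the rational networks that fit the data would remove the dependence on representations, but it needs room for many networks at once. We show that on computable data the averaging can be arranged so that at most two networks are ever active.

**Corollary 4.2.** *For $d\ge4$, $m\ge2$ and $n\ge56m^3$, the least width of a shallow ReLU student admitting a Borel–Turing computable $\varepsilon$-learner on $\mathcal D^n_c(d,m,1)$ is exactly $2m$. The same holds for Banach–Mazur computability.*

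For $d\ge2$, $m\ge3$ and $n>6m+2$, training at width $2m$ is therefore solvable in the Borel–Turing sense but, by Theorem 3.3, not in the oracle sense. The next observation shows that Theorem 3.3 is optimal up to a constant factor.

**Proposition 4.3.** *An oracle computable function maps every dataset with $n$ distinct inputs to a shallow network of width $n$ that interpolates it exactly.*

Consequently, knowing that three neurons generated the labels saves a continuous shallow learner at most a constant factor over memorizing arbitrary labels.

### 4.2 Depth Strategies

One additional layer removes the dependence on the sample size.

**Theorem 4.4.** *For every ReLU architecture $S$ with input dimension $d$, there is $T\in\mathbb N$ with the following property. For all $n$ and $\varepsilon>0$, there is an oracle computable $\varepsilon$-learner on $\mathcal D^n(S)$ with student*
$$(d,\ 2T+2d,\ 3^T,\ 1).$$

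Theorems 3.3 and 4.4 separate one hidden layer from two on data that a shallow network of width three represents exactly. The separation comes entirely from the need to choose the parameters continuously.

These results have certain limitations:

- The learners of Theorems 4.1 and 4.4 are not efficient. For $S=(d,m,1)$, the proof gives $T=O_d(m^{2^{d+1}-1})$.
- The lower bounds concern deterministic learners that succeed on every admissible dataset.
- We do not settle Theorem 3.1 for $d\le3$, or Theorem 3.3 for $m=2$.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

We use a standard bisection argument.

**Lemma A.1.** *Every Banach–Mazur computable $\chi:[0,1]\cap\mathbb R_c\to\{0,1\}$ satisfies $\chi(0)=\chi(1)$.*

*Proof.* Suppose not. The values of $\chi$ at dyadic rationals can be computed. Bisection therefore yields computable nested intervals of length $2^{-k}$ whose endpoints have different values. Their common point $t$ is computable, and there is a computable sequence of endpoints $c_k$ with $\chi(c_k)\ne\chi(t)$.

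Put $t_e=c_k$ if machine $e$ halts at step $k$, and $t_e=t$ if it never halts. The sequence $(t_e)$ is computable, since running the machine for $k$ steps determines $t_e$ up to $2^{-k}$. The values $\chi(t_e)$ then decide the halting problem. ∎

*Proof of Theorem 3.1.* By padding with zeros, we may assume $d=4$ and $M=2m-1$. By Remark 2.3, we may take $\varepsilon=1/80$. Since samples can be repeated, it suffices to use at most $56m^3$ of them.

**Step 1: Geometry.** Write inputs as $(p,q)\in\mathbb R^2\times\mathbb R^2$. For $1\le i\le2m$, set
$$\ell_i(p)=2ip_1-i^2-p_2,\qquad P_i(s)=(i+s,\ i^2+2is).$$
Then $\ell_k(P_i(s))=-(k-i)^2+2(k-i)s$. For $|s|\le1/4$, this is zero if $k=i$ and at most $-1/2$ otherwise.

Fix a set $\Sigma$ of $2M+1$ rationals in $[0,1/4]$, and put
$$Z_{ij}=\{(P_i(s),P_j(s^2)):s\in\Sigma\},\qquad v=(0,-1,0,-1).$$
We call $i$ the row and $j$ the column of the pair $(i,j)$.

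Any three points of $Z_{ij}$ affinely span the plane $\ell_i(p)=\ell_j(q)=0$. For $i\ne i'$ and $j\ne j'$, the functions $\ell_i(p),\ell_{i'}(p),\ell_j(q),\ell_{j'}(q)$ are linearly independent. Hence a triple from $Z_{ij}$ and a triple from $Z_{i'j'}$ together affinely span $\mathbb R^4$. Triples from $Z_{ij}$ and $Z_{ij'}$ span the hyperplane $\ell_i(p)=0$, and similarly for columns.

There are finitely many triples. So there is an integer $C\ge3$ such that, whenever an affine function satisfies $|w|<\eta$ on triples from two different sets $Z_{ij}$ and $Z_{i'j'}$:

- **(a)** if the sets share neither row nor column, then $|\partial_vw|<C\eta$;
- **(b)** if they share a row or column, then $|w|<C\eta$ on all sets of that row or column.

**Step 2: Data.** Let $\delta=1/(4C)$ and define the teachers
$$f(p,q)=\delta^{-1}\sum_{i\le m}\sigma(\ell_i(p)),\qquad g(p,q)=\delta^{-1}\sum_{j\le m}\sigma(\ell_j(q)).$$
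The *test* at $z\in Z_{ij}$ consists of the seven samples
$$(z+k\delta v,\ \sigma(k)),\qquad k\in\{0,\pm1,\pm2,\pm2C\}.$$
Moving by $k\delta v$ adds $k\delta\le1/2$ to each $\ell_i(p)$ and $\ell_j(q)$. Thus $f$ generates the tests with $i\le m$, and $g$ generates those with $j\le m$.

Call these two datasets $\mathcal X_f$ and $\mathcal X_g$. Each has $14m^2(4m-1)<56m^3$ samples. Let $\mathcal X_0$ be their common part, consisting of the tests in the *block* $i,j\le m$. Let $\Omega$ be the set of students that $\varepsilon$-fit $\mathcal X_0$.

**Step 3: Counting neurons.** For a student (1), put
$$c_r=a_r\delta|\partial_vw_r|,\qquad \tau_r(z)=\frac{|w_r(z)|}{\delta|\partial_vw_r|},$$
with $\tau_r=\infty$ if $\partial_vw_r=0$. We have $\sigma(s+t)+\sigma(s-t)-2\sigma(s)=\sigma(|t|-|s|)$. Taking second differences, a student that $\varepsilon$-fits the test at $z$ therefore satisfies
$$\Big|\sum_rc_r\,\sigma(k-\tau_r(z))-k\Big|<\frac1{20}\qquad(k=1,2,2C).\tag{2}$$
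In particular, some neuron has $\tau_r(z)<1$.

Say that neuron $r$ *hits* $z$ if $\tau_r(z)<2$, and that it *serves* $(i,j)$ if it hits at least three points of $Z_{ij}$. Since $|Z_{ij}|=2M+1$, every pair whose tests are fitted is served. By (a) and $2C\delta<1$, any two pairs served by the same neuron share a row or a column. Hence all pairs served by one neuron lie in a single row or a single column.

A *row neuron* is one that serves two pairs of the block in the same row. Column neurons are defined likewise. For a student in $\Omega$, let $\alpha$ be the number of block rows without a row neuron, and let $\beta$ be the number of block columns without a column neuron. Call these rows and columns *missing*.

A neuron serving a pair whose row and column are both missing serves no other pair of the block. Therefore
$$2m-1\ \ge\ (m-\alpha)+(m-\beta)+\alpha\beta\ =\ 2m-1+(\alpha-1)(\beta-1).\tag{3}$$
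This excludes $\alpha=\beta=0$. If $\alpha,\beta\ge1$, equality holds, and we call the student *tight*.

**Step 4: Tight students.** We claim that a tight student satisfies
$$\tau_r(z)\notin[1,C)\quad\text{for all }r\text{ and all }z\text{ in the block}.\tag{4}$$

By equality in (3), each neuron is the unique row neuron of its row, the unique column neuron of its column, or the unique server of a pair whose row and column are missing. In every case it is the only server of some pair of the block. For a row neuron, take the pair in a missing column, and argue symmetrically for a column neuron.

Fix $r$ and such a pair. The other neurons hit at most $2(M-1)$ of its points, so some point $z$ is hit by $r$ alone. Then $\tau_r(z)<1$, and subtracting the cases $k=1,2$ of (2) gives $c_r>0.9$. This holds for every $r$.

Now suppose $\tau_r(z)\in[1,C)$ at a point of the block. Another neuron $r'$ has $\tau_{r'}(z)<1$. For $k=2C$, the sum in (2) then exceeds
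$$0.9\,C+0.9\,(2C-1)>2C+\tfrac1{20}.$$
This contradiction proves (4).

**Step 5: A decidable partition.** Let $\Omega_f\subset\Omega$ be the set of students with $\alpha=0$. Hitting is the strict inequality $|w_r(z)|<2\delta|\partial_vw_r|$. Thus each of the conditions $\alpha=0$ and $\beta=0$ is certified by finitely many strict inequalities.

For a tight student, all $\partial_vw_r$ are nonzero, and (4) excludes $\tau_r(z)=2$. Its entire hitting pattern on the block is therefore certified by strict inequalities as well. Consequently $\Omega_f$ is open and closed in $\Omega$, and membership in $\Omega_f$ can be decided from a representation of any student in $\Omega$.

Suppose a student $\varepsilon$-fits $\mathcal X_f$. Each row $i\le m$ now contains $2m>M$ served pairs, so some neuron $r_i$ serves two of them. These $m$ neurons are distinct, and none is a column neuron. Hence $\beta\ge1$.

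If also $\alpha\ge1$, the student is tight. By (b), $\tau_{r_i}<C$ on row $i$, so (4) shows that $r_i$ hits all block points of that row. As $m\ge2$, every $r_i$ is then a row neuron, contradicting $\alpha\ge1$.

Thus every student fitting $\mathcal X_f$ lies in $\Omega_f$. Symmetrically, every student fitting $\mathcal X_g$ has $\beta=0$ and lies outside $\Omega_f$.

**Step 6: A path of datasets.** Keep $\mathcal X_0$ fixed and choose one of its inputs $x_*$. For $t\in[0,\frac12]$, move the remaining inputs of $\mathcal X_f$ linearly to $x_*$, labelling them by $f$. For $t\in[\frac12,1]$, move them on to the remaining inputs of $\mathcal X_g$, labelling them by $g$.

Since $f(x_*)=g(x_*)$, this defines a continuous piecewise linear path $\mathcal X(t)$ with rational coefficients. It lies in $\mathcal D_c^n(4,m,1)$ for computable $t$.

If $\Gamma$ were a Banach–Mazur computable learner, then $\Gamma(\mathcal X(t))\in\Omega$ for all such $t$. By Step 5, the indicator $\chi(t)$ of $\Gamma(\mathcal X(t))\in\Omega_f$ would be Banach–Mazur computable, with $\chi(0)=1$ and $\chi(1)=0$. This contradicts Lemma A.1. ∎

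### A.2 Proof of Theorem 3.3

The first ingredient is an estimate that holds regardless of the size of the weights.

**Lemma A.2.** *Let $h:\mathbb R^2\to\mathbb R$ have the form (1), and let $R_M=2(4M)^{M^2}$. If $|h(x)|\le\varepsilon$ for $1\le\|x\|\le R_M$, then $|h(0)|\le3(M+1)\varepsilon$.*

*Proof.* Using $\sigma(t)=t+\sigma(-t)$, write
$$h(x)=h(0)+p(x)+\sum_rc_r\,\sigma(\langle u_r,x\rangle-t_r).$$
Here $p$ is positively homogeneous of degree one, $\|u_r\|=1$, $t_r>0$, and the sum has at most $M$ terms. Let $L_r$ be the line $\langle u_r,x\rangle=t_r$.

The numbers $t_r$ and the norms of the intersection points of non-parallel lines $L_r$ give at most $M^2$ values. One of the disjoint intervals $[\rho/M,2\rho]$, with $\rho=(4M)^k$ and $0\le k\le M^2$, contains none of them. Fix this $\rho$. Terms with $t_r>2\rho$ vanish on the disc of radius $2\rho$, so we discard them. The others have $t_r<\rho/M$.

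Call a unit vector $\omega$ *free* if the segment from $\rho\omega$ to $2\rho\omega$ meets no $L_r$. Put $I(\omega)=\{r:\rho\langle u_r,\omega\rangle>t_r\}$. For free $\omega$,
$$\Big|h(0)-\sum_{r\in I(\omega)}c_rt_r\Big|=|2h(\rho\omega)-h(2\rho\omega)|\le3\varepsilon.\tag{5}$$

If $u_r$ has angle $\varphi_r$, the non-free directions form the closed arcs
$$E_r^\pm=\{\varphi_r\pm\arccos(t_r/s):\rho\le s\le2\rho\}.$$
As $\omega$ turns counterclockwise, $r$ enters $I(\omega)$ within $E_r^-$ and leaves it within $E_r^+$.

No arc $E_r^-$ meets an arc $E_{r'}^+$. Otherwise there would be $s,s'\in[\rho,2\rho]$ with
$$\varphi_r-\varphi_{r'}\equiv\arccos(t_r/s)+\arccos(t_{r'}/s')\pmod{2\pi}.$$
By monotonicity and the intermediate value theorem, we could take $s=s'$. The right side lies in $(0,\pi)$, so the two lines would be non-parallel and meet at radius $s$. This was excluded by the choice of $\rho$.

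Each component of $\bigcup_rE_r^-$ therefore has free directions immediately on both sides. Across the component, $I(\omega)$ gains exactly the indices whose arcs $E_r^-$ lie in it. By (5), the sum of $c_rt_r$ over these indices has modulus at most $6\varepsilon$. Summing over the components gives
$$\Big|\sum_rc_rt_r\Big|\le6M\varepsilon.$$

Finally, each set $\{\omega:|\langle u_r,\omega\rangle|\le t_r/\rho\}$ has angular measure $4\arcsin(t_r/\rho)<2\pi/M$. Choose $\omega$ outside all these sets. Then $\omega$ and $-\omega$ are free, and each $r$ lies in exactly one of $I(\omega)$ and $I(-\omega)$. Adding the two instances of (5) gives $|2h(0)-\sum_rc_rt_r|\le6\varepsilon$, and the claim follows. ∎

The second ingredient is Ostrand's theorem [13]. If a compact metric space has covering dimension at most $N$, then for every $\eta>0$ it is a union of $N+1$ sets, each of which is a finite disjoint union of closed sets of diameter less than $\eta$.

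*Proof of Theorem 3.3.* The first bound follows from the second by rescaling labels as in Remark 2.3. Restricting to a plane, we may assume $d=2$. Suppose that a continuous learner exists with $n\ge3M+3$ and $\varepsilon\le1/(3M+4)$.

Choose $n-1$ disjoint annuli $K_j$ in the unit disc, centred at the origin and with ratio of radii $R_M$. Choose continuous surjections $\pi_j:[0,1]^2\to K_j$. For $t\in Q=([0,1]^2)^{n-1}$, let $\mathcal X(t)$ assign label $1$ to the origin and label $0$ to each $\pi_j(t_j)$.

Some linear function $w$ has modulus greater than one at all the points $\pi_j(t_j)$. Hence the teacher
$$\sigma(w+1)-2\sigma(w)+\sigma(w-1)$$
generates $\mathcal X(t)$.

Encode a student (1) by $b$ and the pairs $(w_r^+,w_r^-)=(\sigma(a_r)w_r,\sigma(-a_r)w_r)$. A code $y$ determines the realization
$$h_y=b+\sum_r\big(\sigma(w_r^+)-\sigma(w_r^-)\big),$$
and $h_y(x)$ is continuous in $y$. One member of each pair is zero, so all codes lie in a finite union of linear spaces of dimension $3M+1$.

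Let $G(t)$ be the code of the learner's output on $\mathcal X(t)$. Then $G$ is continuous, and $Y=G(Q)$ is compact of dimension at most $3M+1\le n-2$.

For $y\in Y$, we have $h_y(0)>1-\varepsilon\ge3(M+1)\varepsilon$. By Lemma A.2, after rescaling inputs, each annulus contains a point where $|h_y|>\varepsilon$. The same points work for all codes in a neighbourhood of $y$. Let $\eta$ be a Lebesgue number of the cover by these neighbourhoods.

Ostrand's theorem gives $Y=Y_1\cup\dots\cup Y_{n-1}$, where each $Y_j$ is a finite disjoint union of closed sets of diameter less than $\eta$. Choosing a constant value on each piece, we obtain continuous maps $\psi_j:Y_j\to[0,1]^2$ with
$$|h_y(\pi_j(\psi_j(y)))|>\varepsilon\qquad(y\in Y_j).$$
Extend each $\psi_j$ to a map $Y\to[0,1]^2$ by Tietze's theorem.

By Brouwer's theorem, there is $t\in Q$ with $t_j=\psi_j(G(t))$ for all $j$. For some $j$ we have $G(t)\in Y_j$. The learner then has error greater than $\varepsilon$ at the sample $\pi_j(t_j)$ of $\mathcal X(t)$, a contradiction. ∎

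### A.3 Proof of Theorem 4.1 and Proposition 4.3

The following retraction goes back to Orevkov [10].

**Lemma A.3.** *There is a Borel–Turing computable map $\kappa$ from the computable points of $[0,1]^2$ to the boundary of the square that fixes all computable boundary points.*

*Proof.* Baigger [11] constructed an oracle computable self-map of the square without computable fixed points; see also [12]. A computable radial homeomorphism transfers it to such a map $F$ of the unit disc. For computable $z$, put $u=(z-F(z))/\|z-F(z)\|$ and send $z$ to
$$z+\Big(\sqrt{1-\|z\|^2+\langle z,u\rangle^2}-\langle z,u\rangle\Big)u.$$
This point has norm one. If $\|z\|=1$, then $\langle z,u\rangle\ge0$, so the point is $z$. Transfer the map back to the square. ∎

*Proof of Theorem 4.1.* Assume without loss of generality that $\varepsilon$ is rational. Enumerate the rational networks of architecture $S$ as $\Phi_1,\Phi_2,\dots$. Let $\mathcal G$ be the complete graph whose vertices are the unit vectors $e_1,e_2,\dots$ and whose edges are the segments between them.

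**Gluing.** Suppose a map on a finite subgraph is Borel–Turing computable on each closed edge, with consistent values at the vertices. Then it is Borel–Turing computable on the subgraph.

To evaluate it at $P$, evaluate every edge map at the point of that edge nearest to $P$. Discard an edge once it is found to have positive distance from $P$. Wait until the surviving values agree within the required accuracy. This happens eventually, because exactly the edges containing $P$ survive forever.

**Blending in a vertex.** For $j<a<b$, set
$$\Pi(s,t)=(1-t)\big((1-s)e_a+se_b\big)+te_j.$$
This map sends the boundary of the square into $\mathcal G$. For computable $s,t\in[0,1]$ and $P=(1-s)e_a+se_b$, define
$$B_j(P,t)=\Pi(\kappa(s,t))\in\mathcal G.$$
At a vertex $P$, the value is $(1-t)P+te_j$, whichever edge is used. Hence gluing applies. Moreover,
$$B_j(P,0)=P,\qquad B_j(P,1)=e_j,\qquad \operatorname{supp}B_j(P,t)\subset\operatorname{supp}P\cup\{j\}.\tag{6}$$

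**From data to the graph.** Let $E_j(\mathcal X)$ be the maximal error of $\Phi_j$ on $\mathcal X$, and put
$$t_j=\min\{1,\max\{0,\,2-2E_j(\mathcal X)/\varepsilon\}\}.$$
The activation is continuous on $\mathbb R_c$ and the rational networks are dense. Hence a parallel search finds some $J$ with $E_J(\mathcal X)<\varepsilon/2$, and so $t_J=1$. Compute
$$P_J=e_J,\qquad P_j=B_j(P_{j+1},t_j)\quad(j=J-1,\dots,1).$$

The index $J$ may depend on the representation of $\mathcal X$, but $P_1$ does not. Indeed, a run started at a larger index also has $P_J=e_J$, by (6). Also by (6), every $j\in\operatorname{supp}P_1$ has $t_j>0$, so $\Phi_j$ $\varepsilon$-fits $\mathcal X$.

**From the graph to networks.** Let $[\Phi,\Phi',\lambda]$ be the network of doubled width that runs $\Phi$ and $\Phi'$ in parallel and outputs $(1-\lambda)R(\Phi)+\lambda R(\Phi')$. Define $\gamma$ on the edge from $e_a$ to $e_b$, where $a<b$, by successive linear interpolation of the three arguments through
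$$[\Phi_a,\Phi_a,0],\quad[\Phi_a,\Phi_b,0],\quad[\Phi_a,\Phi_b,1],\quad[\Phi_b,\Phi_b,1],\quad[\Phi_b,\Phi_b,0].$$
These definitions agree at the vertices. Along the edge, the realization is always a convex combination of $R(\Phi_a)$ and $R(\Phi_b)$. Thus $\Gamma(\mathcal X)=\gamma(P_1)$ is a Borel–Turing computable $\varepsilon$-learner. ∎

*Proof of Proposition 4.3.* The case $n=1$ is immediate. Otherwise, put
$$\delta=\tfrac12\min_{i\ne j}\|x_i-x_j\|^2,\qquad w_i(x)=\langle x_i,x-x_i\rangle+\delta.$$
Then $w_i(x_i)=\delta$. If $j\ne i$ and $\|x_j\|\le\|x_i\|$, then
$$w_i(x_j)=\tfrac12\big(\|x_j\|^2-\|x_i\|^2-\|x_i-x_j\|^2\big)+\delta\le0.$$
The matrix $(\sigma(w_i(x_j)))$ is thus triangular when the inputs are ordered by norm, and its determinant is $\delta^n>0$. Cramer's rule computes interpolating output weights without having to find this order. ∎

### A.4 Proof of Theorem 4.4

The plan is to choose boundedly many hyperplanes, computably in the data, such that the data are nearly affine on each cell. The second hidden layer then joins the affine pieces.

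A set is *c.e. open* if it is the union of a computable sequence of bounded open rational boxes. Strict inequalities between oracle computable functions on c.e. open domains define such sets. The class is closed under finite unions, finite intersections and projections [4].

Let $U$ be c.e. open. We call a family $(\mu_X)_{X\in U}$ of probability measures on $\mathbb R^k$ *computable* if each $\mu_X$ is absolutely continuous and $\mu_X(Q)$ is oracle computable from $X$ and a rational box $Q$. We use the following observation.

$(*)$ If the sections at $X$ of two disjoint c.e. open sets together have full measure, then their measures can be computed from $X$. To do so, exhaust both sections by disjoint dyadic cubes until the masses sum to nearly one.

Products of computable families are computable. By $(*)$, so are their marginals and the distribution functions of their coordinates.

**Lemma A.4.** *Let $W\subset\mathbb R^D\times\mathbb R^k$ be c.e. open, with projection $U\subset\mathbb R^D$ and sections $W_X$.*

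1. *There is a computable family $(\mu_X)_{X\in U}$ with $\mu_X(W_X)=1$.*
2. *If all $W_X$ are convex, there is an oracle computable $s:U\to\mathbb R^k$ with $s(X)\in W_X$.*

*Proof.* This is an effective form of the argument in [14]. Write $W=\bigcup_jB_j\times Q_j$ with nonempty boxes, and let $c_j$ be the centre of $Q_j$. Compute rationals $a_j>0$ with
$$a_j(1+\operatorname{diam}B_j)(1+\|c_j\|)\le2^{-j}.$$
Let $\mu_X$ be the mixture of the uniform distributions on the $Q_j$, with weights proportional to $a_j\operatorname{dist}(X,\mathbb R^D\setminus B_j)$. Let $s(X)$ be its mean.

The series involved converge effectively, and the normalizing sum is positive on $U$. Only boxes $Q_j\subset W_X$ receive positive weight. Finally, the mean of a probability measure concentrated on an open convex set lies in that set. ∎

The next lemma provides weak nets that depend computably, and hence continuously, on the measure.

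**Lemma A.5.** *For $k\ge1$ and $\eta\in(0,1]$, there is $T=T(k,\eta)$ with the following property. For every computable family on $\mathbb R^k$, there are oracle computable $u_1,\dots,u_T:U\to\mathbb R^k$ such that every open convex set $C$ with $\mu_X(C)\ge\eta$ contains some $u_t(X)$.*

*Proof.* Let $N=\lceil6/\eta\rceil$. By Lemma A.4(2), there are oracle computable $t_1(X),\dots,t_N(X)$ with
$$\frac{q-1}N<\mu_X\{w_1<t_q\}<\frac qN.$$
The hyperplanes $H_q=\{w_1=t_q\}$ cut the space into slabs of mass less than $\eta/3$.

Given $C$, take the least $q$ with $\mu_X(C\cap\{w_1<t_q\})\ge\eta/3$. This mass is less than $2\eta/3$, so $C$ has mass at least $\eta/3$ on each side of $H_q$. For $k=1$, convexity gives $t_q\in C$, and we are done.

For $k>1$, draw $w,w'$ independently from $\mu_X$. Let $\nu_X^q$ be the law of the intersection of the line through $w,w'$ with $H_q\cong\mathbb R^{k-1}$. For almost every $(w_1,w')$, this intersection is an invertible affine function of $(w_2,\dots,w_k)$. Hence $\nu_X^q$ is absolutely continuous. It is a computable family by $(*)$, applied to the preimages of the interior and the exterior of a box.

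For the index $q$ chosen above, $w$ and $w'$ lie in $C$ on opposite sides of $H_q$ with probability at least $\eta^2/9$. Convexity gives $\nu_X^q(C\cap H_q)\ge\eta^2/9$. Apply induction to each of the $N$ families and collect the resulting points. This gives $T(k,\eta)=N\cdot T(k-1,\eta^2/9)$. ∎

*Proof of Theorem 4.4.* Identify affine functions on $\mathbb R^d$ with points of $\mathbb R^{d+1}$. A *cell* of a tuple $(w^1,\dots,w^K)$ of affine functions is a set
$$\{x:s_kw^k(x)\ge0\text{ for all }k\},\qquad s\in\{\pm1\}^K.$$

There is $K=K(S)$ such that every teacher is affine on each cell of some $K$-tuple. To see this, list the affine preactivation of each hidden neuron under each formal activation pattern. By induction over the layers, every neuron is affine on each cell of this list.

Put
$$\eta=\frac1{K(d+2)^2},\qquad T=T(d+1,\eta).$$
These numbers depend only on $S$. Fix a rational $\gamma$ with $0<\gamma\le3^{-T}\varepsilon$. Call a tuple *adapted* to $\mathcal X$ if, for each of its cells, some affine function fits all samples in that cell with error less than $\gamma$.

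**Step 1: Choosing an adapted tuple.** The set of pairs consisting of a dataset and an adapted $K$-tuple is c.e. open. Indeed, the condition says that for each sign vector $s$ there is an affine $A$ such that every sample satisfies
$$|A(x_i)-y_i|<\gamma\quad\text{or}\quad s_kw^k(x_i)<0\text{ for some }k.$$
The projection $U$ of this set contains $\mathcal D^n(S)$.

Lemma A.4(1) gives a computable family of distributions on adapted $K$-tuples. Let $\nu_{\mathcal X}$ be the average of the $K$ marginals. Apply Lemma A.5 to this family to obtain affine functions $u_1,\dots,u_T$, oracle computable in $\mathcal X$. We claim that this $T$-tuple is adapted.

Take at most $d+2$ samples in one of its cells. For any two of their inputs, the open convex set
$$\{w:w(x_i)>0>w(x_j)\}$$
contains no $u_t$, so its $\nu_{\mathcal X}$-measure is less than $\eta$. Hence the probability that some member of a random adapted $K$-tuple strictly separates two of these inputs is less than $K(d+2)^2\eta=1$.

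The chosen samples therefore lie in one cell of some adapted tuple, and so they have an affine fit with error less than $\gamma$. Apply Helly's theorem in $\mathbb R^{d+1}$ to the convex sets $\{A:|A(x_i)-y_i|<\gamma\}$. It gives one such fit for all samples in the cell, which proves the claim.

**Step 2: Choosing affine pieces.** Set $\pi_+(t)=\sigma(-t)$, $\pi_-(t)=\sigma(t)$ and $\pi_0(t)=|t|$. For $s\in\{+,-,0\}^T$, put
$$p_s(x)=\sum_{t=1}^T\pi_{s_t}(u_t(x))\ge0.$$
The zero set of $p_s$ lies in a cell. By Step 1 and Lemma A.4(2), we can choose affine functions $A_s$, oracle computably in $\mathcal X$, such that for every $i$,
$$|A_s(x_i)-y_i|<\gamma\quad\text{or}\quad p_s(x_i)>0.$$

Let $B=\max_i|y_i|$. Next choose $\Lambda>0$ such that, for all $s$ and $i$,
$$|A_s(x_i)-y_i|<\gamma\quad\text{or}\quad\Lambda p_s(x_i)>B+\max\{A_s(x_i),y_i\}.\tag{7}$$
This condition is c.e. open, and the admissible $\Lambda$ form a nonempty half-line. By Lemma A.4(2), the choice can again be made oracle computably.

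**Step 3: The student.** Let $z(s)$ be the number of zeros in $s$, and define
$$h(x)=-B+\sum_{s\in\{+,-,0\}^T}(-1)^{z(s)}\,\sigma\big(A_s(x)+B-\Lambda p_s(x)\big).$$
The first hidden layer computes the functions $\sigma(\pm u_t)$ and the positive and negative parts of the $d$ input coordinates. The second computes the $3^T$ displayed terms. All parameters are oracle computable in $\mathcal X$.

For any real number, one of $\pi_+,\pi_-$ equals $\pi_0$ and the other equals zero. Summing over $s_1,\dots,s_T$ in turn therefore gives, for every function $\phi$,
$$\sum_s(-1)^{z(s)}\phi(p_s(x))=\phi(0).\tag{8}$$

In the formula for $h(x_i)$, replace every $A_s(x_i)$ by $y_i$. By (7), each term either changes by less than $\gamma$ or is zero both before and after the replacement. By (8), the resulting expression equals $-B+\sigma(y_i+B)=y_i$. Hence
$$|h(x_i)-y_i|<3^T\gamma\le\varepsilon$$
for every sample. ∎
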